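\documentclass[12pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\bfe}{\boldsymbol{e}}
\newcommand{\bfu}{\boldsymbol{u}}
\newcommand{\bfv}{\boldsymbol{v}}
\newcommand{\bfw}{\boldsymbol{w}}
\newcommand{\bfx}{\boldsymbol{x}}
\newcommand{\one}{\mathbf{1}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{construction}{Construction}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\begin{document}

\title{\textbf{By Popular Demand: Asymptotically Optimal Linear Codes for DNA Random Access with Zipf Exponents from 2/3 to 2}}
\author{Claude}
\date{Autonomous unpublished manuscript}
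\maketitle

\begin{abstract}
Retrieving one strand from a DNA storage system requires sequencing random encoded strands until the requested one can be decoded. We study the expected number of reads when the $i$-th of $k$ information strands is requested with probability $w_i$, the code is linear, and the channel is noiseless and uniform. With replication alone, the optimum is $(\sum_i\sqrt{w_i})^2$. For Zipf requests, $w_i\propto i^{-\alpha}$ with fixed $\alpha\ge0$, we prove that the optimum over all linear codes is $(\pi/4+o(1))(\sum_i\sqrt{w_i})^2$ as $k\to\infty$ \emph{if and only if} $2/3\le\alpha\le2$. For every other exponent the factor stays bounded away from $\pi/4$, above it. In particular, for $\alpha=1$ the best linear codes use $(\pi+o(1))k/\ln k$ reads. The optimum is approached to within any fixed accuracy by binary codes of positive rate and bounded column weight, under peeling decoding. These codes also meet individual targets. If $0,T_1^3,\ldots,T_k^3$ is a convex sequence and $T_1$ is large, then the condition $\sum_i1/T_i\le4/\pi$ is necessary, and up to an arbitrarily small margin sufficient, for a linear code to retrieve each strand $i$ in $T_i$ expected reads.
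\end{abstract}

\section{Introduction}\label{sec:intro}

Synthetic DNA can hold large amounts of data in a small volume for a long time, which makes it a candidate medium for archives. A DNA storage system writes the data into many short molecules, called \emph{strands}, and keeps them unordered in a common container. To read the data, a sequencer draws strands from the container at random. Every draw costs time and money, so the number of reads, also known as the \emph{coverage}, is a basic measure of the system.

Bar-Lev, Sabary, Gabrys, and Yaakobi~\cite{BSGY} asked how far coding can reduce this number. In their random access problem, $k$ information strands are encoded together and the user wants only one of them. Uncoded storage needs $k$ reads in expectation. They showed that suitable codes need fewer, and that every code has a strand that needs at least $(k+1)/2$. The optimal constant is still unknown. The best construction achieves about $0.7869k$~\cite{HBY}, and a lower bound of $\pi k/4\approx0.7854k$ holds asymptotically for symmetric linear ensembles of bounded column weight~\cite{BEG}.

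This line of work treats all strands as equally important. Stored data, however, is rarely requested uniformly. The usual model is Zipf's law, under which the $i$-th most popular item is requested with probability proportional to $i^{-\alpha}$; see e.g.~\cite{Breslau}. Without coding, the optimal response is classical: each item should be replicated in proportion to the square root of its popularity~\cite{CS}. It is natural to ask what replaces this rule when coding is allowed.

We answer this question asymptotically for linear codes and $2/3\le\alpha\le2$. In this range, coding improves the square-root rule by a factor of exactly $\pi/4$. Our codes mix strands of different popularity, so that the popular strands, which are decoded early, unlock reads for the less popular ones at the right pace. We also show that the range cannot be extended. When $\alpha<2/3$ there are too few popular strands to do this work, and when $\alpha>2$ a constant share of the cost comes from the top strand, which has no more popular strand to rely on. In both cases no sequence of linear codes reaches $\pi/4$. We do not determine the optimal factor outside the range, and in particular not for uniform requests.

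The model is defined in Section~\ref{sec:defs}. Section~\ref{sec:problem} states the problems, reviews earlier work, and lists our results. Section~\ref{sec:lower} derives a lower bound together with its error term. Section~\ref{sec:construction} constructs codes that approach this bound, and Section~\ref{sec:obstruction} gives a necessary condition for approaching it. Section~\ref{sec:zipf} applies these results to Zipf requests.

\section{Definitions and Channel Model}\label{sec:defs}

Let $[k]=\{1,\ldots,k\}$ and let $\F$ be a finite field. The data consists of $k$ \emph{information strands} $\bfu_1,\ldots,\bfu_k$, which are vectors of a common length over $\F$. A \emph{linear code} $\cC$ is given by a matrix $G\in\F^{k\times n}$ of rank $k$, and its \emph{encoded strands} are $\bfx_j=\sum_iG_{ij}\bfu_i$ for $j\in[n]$. Columns may repeat. Zero columns only waste reads, so we assume that there are none.

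We use the noiseless uniform channel of~\cite{BSGY}. Each read returns a pair $(j,\bfx_j)$, where $j$ is uniform in $[n]$ and independent of the other reads. Let $\bfe_i$ be the $i$-th unit vector of $\F^k$. The strand $\bfu_i$ can be decoded exactly when $\bfe_i$ lies in the span of the columns that were read, and $\tau_i(\cC)$ denotes the number of reads until this happens.

The \emph{peeling decoder} repeatedly looks for a read that involves exactly one undecoded information strand, and decodes that strand. We write $\widehat\tau_i(\cC)$ for the number of reads it needs to decode $\bfu_i$. Clearly, $\tau_i(\cC)\le\widehat\tau_i(\cC)$.

It is convenient to let the reads arrive in continuous time. A \emph{measure} is a nonnegative function $\mu$ on $\F^k\setminus\{0\}$. Its total mass is $|\mu|$, and its mass in a set $X$ is $\mu(X)$. Let $S(\mu)$ be the random multiset in which the multiplicities of the vectors $\bfv$ are independent Poisson variables with means $\mu(\bfv)$. Writing $\langle\cdot\rangle$ for the span, define
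\[
\Theta_i(\mu)\triangleq\int_0^\infty P\big[\bfe_i\notin\langle S(t\mu)\rangle\big]\,dt .
\]
Define $\widehat\Theta_i(\mu)$ in the same way, using the probability that peeling fails to decode $\bfu_i$ from $S(t\mu)$.

\begin{claim}\label{cl:poisson}
The following statements hold, and they also hold for $\widehat\tau_i$ and $\widehat\Theta_i$.
\begin{enumerate}
\item If $\mu(\bfv)$ is proportional to the number of columns of $G$ equal to $\bfv$, then $\E[\tau_i(\cC)]=|\mu|\,\Theta_i(\mu)$.
\item For $c>0$ we have $\Theta_i(c\mu)=\Theta_i(\mu)/c$, and if $\mu'\ge\mu$ then $\Theta_i(\mu')\le\Theta_i(\mu)$.
\end{enumerate}
\end{claim}
\begin{proof}
Perform the reads at the times of an independent Poisson process of rate $|\mu|$. The columns read by time $t$ are distributed as $S(t\mu)$, so $\Theta_i(\mu)$ is the expected time of read number $\tau_i(\cC)$. This expected time equals $\E[\tau_i(\cC)]/|\mu|$. The second part follows by rescaling time and from the fact that additional reads cannot harm either decoder.
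\end{proof}

\section{The Weighted Coverage Depth Problem in the DNA Storage Channel}\label{sec:problem}

\subsection{Problems Definition}

A \emph{request distribution} is a probability vector $\bfw$ with $w_1\ge\cdots\ge w_k>0$. The expected cost of a request is
\[
T^{\cC}_{\bfw}\triangleq\sum_{i=1}^kw_i\,\E[\tau_i(\cC)].
\]
For uniform $\bfw$ this is the quantity $T^{\cC}_{\mathrm{avg}}$ of~\cite{BSGY}. If $\cC$ only replicates, and a fraction $p_i$ of its columns equals $\bfe_i$, then $T^{\cC}_{\bfw}=\sum_iw_i/p_i$. By the Cauchy--Schwarz inequality, the infimum of this expression is $(\sum_i\sqrt{w_i})^2$. We use this value as the baseline.

\begin{problem}\label{pr:weighted}(\textbf{The weighted coverage depth problem.})
Given $\bfw$, find
\[
\rho(\bfw)\triangleq\inf_{\cC}\frac{T^{\cC}_{\bfw}}{\big(\sum_i\sqrt{w_i}\big)^2},
\]
where $\cC$ ranges over the linear codes of dimension $k$, of all lengths and over all finite fields.
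\end{problem}

The second problem asks for a guarantee on every strand.

\begin{problem}\label{pr:targets}(\textbf{The target times problem.})
Given $0<T_1\le\cdots\le T_k$, decide whether some linear code $\cC$ satisfies $\E[\tau_i(\cC)]\le T_i$ for all $i\in[k]$.
\end{problem}

\begin{definition}
A positive sequence $T_1,\ldots,T_k$ is \emph{cube-convex} if the differences $T_i^3-T_{i-1}^3$ are nondecreasing in $i\in[k]$, where $T_0\triangleq0$.
\end{definition}

\subsection{Related Work}

Most earlier results on random access concern $\max_i\E[\tau_i(\cC)]$ or the uniform average. Formulas, constructions, and bounds appear in~\cite{GBRY,GMZ,Bodur,WY}. Boruchovsky et al.~\cite{Boruchovsky} solved the case $k=2$ for linear codes and achieved the asymptotic constant $\pi^2/12$. Tradeoffs between the retrieval times of different files, which are close in spirit to Problem~\ref{pr:targets}, are studied in~\cite{BarLev,VB}.

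Two works are closest to ours. Hofmeister, Bitar, and Yaakobi~\cite{HBY} identified binary fully symmetric codes with LT codes~\cite{Luby}. Building on the analysis of intermediate performance in~\cite{Sanghavi}, they achieved a constant of about $0.7869$. They also proved a lower bound of $\pi/4$ for these codes under peeling, and observed that no degree distribution meets it with equality. Bar-Lev, Elishco, and Gabrys~\cite{BEG} extended the bound to optimal decoding of symmetric ensembles of bounded column weight. Their proof appends random unit vectors to the sample and tracks the rank, a device that we use as well.

Our lower bound rests on a theorem of Dughmi, Roughgarden, and Yan~\cite{DRY}: the expected rank of a Poisson sample from a matroid is concave in the intensities. Its tangent inequality at a scaled basis was also used by Esfandiari and Hajiaghayi~\cite{EH}, in an online selection problem.

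The square-root rule for random search is due to Cohen and Shenker~\cite{CS}. LT codes with several classes of symbols and unequal recovery times are studied in~\cite{RVF,SPO}. Our codes also have several classes, and we analyze them by the and-or tree method of~\cite{LMS}. The new ingredient in the construction is a choice of class sizes and columns for which the decoding recursion can be followed in closed form and matches the lower bound.

\subsection{Main Contributions}

All results concern linear codes on the channel of Section~\ref{sec:defs}. Concavity quickly gives $\sum_i1/\E[\tau_i(\cC)]\le4/\pi$ and $\rho(\bfw)\ge\pi/4$ (Corollary~\ref{cor:lower}). Our main work is to find out when these bounds are asymptotically attained.

\noindent\textbf{The weighted coverage depth problem (Problem~\ref{pr:weighted})}
\begin{enumerate}
\item If $(w_i^{-1/2})$ is cube-convex and $\sqrt{w_1}=o(\sum_i\sqrt{w_i})$, then $\rho(\bfw)\to\pi/4$ (Corollary~\ref{cor:weights}).
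\item If one scale of popularity carries a fixed share of $\sum_i\sqrt{w_i}$, then $\pi/4$ can be approached only if there are enough strands of much higher popularity. Theorem~\ref{th:obstruction} makes this precise, with no assumption on symmetry, column weight, rate, or field.
\item For Zipf requests with a fixed exponent $\alpha\ge0$, we have $\rho(\bfw)\to\pi/4$ if $2/3\le\alpha\le2$, and $\liminf\rho(\bfw)>\pi/4$ otherwise (Theorem~\ref{th:zipf}).
\end{enumerate}

\noindent\textbf{The target times problem (Problem~\ref{pr:targets})}
For cube-convex targets and every $\varepsilon>0$, the answer is positive if $\sum_i1/T_i\le4/\pi-\varepsilon$ and $T_1$ is large enough in terms of $\varepsilon$. It is negative if $\sum_i1/T_i>4/\pi$. The codes have entries in $\{0,1\}$, their rate and column weight are bounded in terms of $\varepsilon$ alone, and peeling suffices (Theorem~\ref{th:construction} and Corollary~\ref{cor:targets}).

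\section{The Weighted Coverage Depth Problem - A Lower Bound}\label{sec:lower}

For a measure $\nu$, let $F(\nu)\triangleq\E[\dim\langle S(\nu)\rangle]$. The next lemma is the result of~\cite{DRY}. We include its short proof for completeness.

\begin{lemma}\label{lem:concave}
The function $F$ is concave, and $\partial F/\partial\nu(\bfv)=P[\bfv\notin\langle S(\nu)\rangle]$.
\end{lemma}
\begin{proof}
Let $X=\langle S(\nu)\rangle$. The derivative of a Poisson expectation with respect to $\nu(\bfv)$ is the expected change caused by adding one copy of $\bfv$. This gives the first derivative. Applying the same rule again gives, also when $\bfv=\bfv'$,
\[
\frac{\partial^2F}{\partial\nu(\bfv)\,\partial\nu(\bfv')}=-P\big[\bfv,\bfv'\notin X\text{ and }X+\langle\bfv\rangle=X+\langle\bfv'\rangle\big].
\]
For fixed $X$, the condition $X+\langle\bfv\rangle=X+\langle\bfv'\rangle$ partitions the vectors outside $X$ into equivalence classes $Y$. The Hessian form in a direction $\delta$ is therefore $-\E\big[\sum_Y(\sum_{\bfv\in Y}\delta(\bfv))^2\big]\le0$.
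\end{proof}

For $\lambda\in[0,\infty)^k$, let $Q_\lambda$ be the measure that puts mass $\lambda_i$ on $\bfe_i$. Then $F(Q_\lambda)=\sum_i(1-e^{-\lambda_i})$. Fix a measure $\mu$ whose support spans $\F^k$ and a positive vector $a=(a_1,\ldots,a_k)$. Let $L_t$ be the affine function tangent to $F$ at $t\mu$, and define
\begin{equation}\label{eq:defect}
\Delta(t)\triangleq L_t(Q_{t^2a})-F(Q_{t^2a}).
\end{equation}
By Lemma~\ref{lem:concave}, $\Delta(t)\ge0$.

\begin{lemma}\label{lem:identity}
It holds that
\[
|\mu|+\sum_{i=1}^ka_i\Theta_i(\mu)=\sqrt\pi\sum_{i=1}^k\sqrt{a_i}+\int_0^\infty\frac{\Delta(t)}{t^2}\,dt .
\]
\end{lemma}
\begin{proof}
Let $r(t)=F(t\mu)$. By the formula for the derivatives of $F$,
\[
\Delta(t)=r(t)-tr'(t)+t^2\sum_ia_iP\big[\bfe_i\notin\langle S(t\mu)\rangle\big]-\sum_i\big(1-e^{-a_it^2}\big).
\]
Divide by $t^2$ and integrate. The function $(r-tr')/t^2$ is the derivative of $-r(t)/t$. Since $r$ is bounded and $r(0)=0$, its integral is $r'(0)=|\mu|$. The next term gives $\sum_ia_i\Theta_i(\mu)$. For the last term, integration by parts gives
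\begin{equation}\label{eq:gauss}
\int_0^\infty\frac{1-e^{-ct^2}}{t^2}\,dt=\sqrt{\pi c}\qquad(c\ge0),
\end{equation}
which completes the proof.
\end{proof}

\begin{corollary}\label{cor:lower}
Every linear code satisfies $\sum_i1/\E[\tau_i(\cC)]\le4/\pi$, and every request distribution satisfies $\rho(\bfw)\ge\pi/4$.
\end{corollary}
\begin{proof}
Let $\mu$ be the column distribution, so that $|\mu|=1$ and $\Theta_i=\E[\tau_i(\cC)]$. Lemma~\ref{lem:identity} with $a_i=\pi/(4\Theta_i^2)$ gives $1+\frac\pi4\sum_i1/\Theta_i\ge\frac\pi2\sum_i1/\Theta_i$, which is the first statement. The second follows from $(\sum_i\sqrt{w_i})^2\le(\sum_iw_i\Theta_i)(\sum_i1/\Theta_i)$.
\end{proof}

\section{The Target Times Problem - Attaining the Bound}\label{sec:construction}

We first build a code for one special list of targets. We then cover every cube-convex list by scaled copies of this code.

\subsection{A Code with Many Time Scales}

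The idea is as follows. The comparison in \eqref{eq:defect} suggests that each strand should remain undecoded at time $u$ with probability $e^{-u^2/\sigma^2}$, for some scale $\sigma$ of its own. Under peeling, the exponent is the elapsed time multiplied by the mass of the columns that involve the strand and whose other strands are decoded. This mass must therefore grow linearly in time. Substituting $t=1/\sigma$ in \eqref{eq:gauss} gives
\begin{equation}\label{eq:scales}
\int_0^\infty\big(1-e^{-u^2/\sigma^2}\big)\,d\sigma=\sqrt\pi\,u .
\end{equation}
Hence linear growth results from pairing the strand with partners whose scales are spread evenly over $(0,\infty)$. A finite code has a largest scale, so the slowest partners are missing. We imitate each of them by a sum of a random number of strands of the strand's own scale.

For $0<\theta<1$, the series
\[
1-(1-z)^\theta=\sum_{m\ge1}\frac{\theta(1-\theta)\cdots(m-1-\theta)}{m!}\,z^m
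\]
has nonnegative coefficients, which form the Sibuya distribution~\cite{Sibuya}. Thus, for integers $1\le j\le J$, we can define numbers $b_{j,m}\ge0$ by
\begin{equation}\label{eq:b}
\sum_{m\ge1}b_{j,m}z^m=\sum_{\ell>J}\Big(1-(1-z)^{j^2/\ell^2}\Big),\qquad0\le z<1.
\end{equation}
The right-hand side is finite because $1-(1-z)^\theta\le-\theta\ln(1-z)$.

\begin{construction}\label{con:basic}
Let $J,d\ge1$ and $N\ge d+3$ be integers. The information strands are divided into classes $I_1,\ldots,I_J$ with $|I_j|=Nj^2$. The measure $\mu_{J,d,N}$ is the sum of the following parts.
\begin{enumerate}
\item For every $i\in I_j$, mass $2/j^2$ on $\bfe_i$.
\item For every unordered pair of distinct strands $i\in I_j$ and $i'\in I_\ell$, where $j=\ell$ is allowed, mass $1/(Nj^2\ell^2)$ on $\bfe_i+\bfe_{i'}$.
\item For every $j\in[J]$ and $m\in[d]$, total mass $Nb_{j,m}/(m+1)$, divided equally among the indicator vectors of the subsets of $I_j$ of size $m+1$.
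\end{enumerate}
\end{construction}

\begin{claim}\label{cl:mass}
It holds that $|\mu_{J,d,N}|\le NJ(\pi J/4+3)$.
\end{claim}
\begin{proof}
The first part has mass $2NJ$. The second has mass at most
\[
\frac{NJ^2}{2}=N\sum_{j=1}^J\sum_{\ell=1}^J\frac{j^2}{j^2+\ell^2}.
\]
Integrating \eqref{eq:b} over $[0,1)$ gives $\sum_mb_{j,m}/(m+1)=\sum_{\ell>J}j^2/(j^2+\ell^2)$, which bounds the third part. Since
\[
\sum_{\ell\ge1}\frac{j^2}{j^2+\ell^2}\le\int_0^\infty\frac{j^2\,dx}{j^2+x^2}=\frac{\pi j}2,
\]
the total is at most $2NJ+\pi NJ(J+1)/4\le NJ(\pi J/4+3)$.
\end{proof}

For $z\in[0,1]^J$, let
\[
\Lambda_j(z)\triangleq\frac1{j^2}\Big(2+\sum_{\ell=1}^Jz_\ell+\sum_{m=1}^db_{j,m}z_j^m\Big).
\]
The next claim is the usual and-or tree recursion~\cite{LMS}. It is proved in Appendix~\ref{app:tree}.

\begin{claim}\label{cl:tree}
Fix $J$, $d$, and $t>0$. Let $z^{(0)}=0$ and $z_j^{(r+1)}=1-\exp(-t\Lambda_j(z^{(r)}))$. For every $r$, the probability that peeling decodes a given strand of $I_j$ from $S(t\mu_{J,d,N})$ is at least $z_j^{(r)}-o(1)$ as $N\to\infty$.
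\end{claim}

\begin{lemma}\label{lem:basic}
For every $J$ there are $d$ and $N$ with the following property. For every $h>0$, the measure $\mu^h\triangleq\frac{J+1}{2h}\mu_{J,d,N}$ satisfies
\[
\widehat\Theta_i(\mu^h)\le\frac{jh}J\quad\text{for all }j\in[J],\ i\in I_j,\qquad\text{and}\qquad|\mu^h|\le\Big(\frac\pi4+\frac7J\Big)\frac{NJ^3}{2h}.
\]
\end{lemma}
\begin{proof}
The bound on the mass follows from Claim~\ref{cl:mass}, because $(\pi/4+3/J)(1+1/J)\le\pi/4+7/J$. By Claim~\ref{cl:poisson}, it remains to show that $\widehat\Theta_i(\mu_{J,d,N})\le(1+1/J)j/2$ for $i\in I_j$.

For every integer $\ell\ge1$, let $\eta_\ell(u)=1-e^{-u^2/\ell^2}$, and let $\eta(u)=(\eta_1(u),\ldots,\eta_J(u))$. By \eqref{eq:b},
\[
\sum_{m\ge1}b_{j,m}\eta_j(u)^m=\sum_{\ell>J}\eta_\ell(u).
\]
The integrand in \eqref{eq:scales} is nonincreasing in $\sigma$ and at most $1$, so $1+\sum_{\ell\ge1}\eta_\ell(u)\ge\sqrt\pi u$.

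Choose $t_0$ such that $\int_{t_0}^\infty e^{-2t/J^2}dt\le1/(4J)$. Then choose $d$ such that $\sum_{m>d}b_{j,m}\eta_j(\sqrt\pi t_0)^m\le1/2$ for all $j\in[J]$. For $0\le u\le\sqrt\pi t_0$ we obtain
\begin{equation}\label{eq:drift}
\Lambda_j(\eta(u))\ge\frac{\sqrt\pi u+1/2}{j^2}\ge\frac{\sqrt\pi\,(u+1/4)}{j^2}.
\end{equation}

Fix $0<t\le t_0$ and let $u_*=\sqrt\pi t$. Suppose that $z^{(r)}\ge\eta(u)$ coordinatewise for some $u\le u_*$. Since $\Lambda_j$ is nondecreasing, \eqref{eq:drift} gives
\[
t\Lambda_j(z^{(r)})\ge\frac{u_*(u+1/4)}{j^2}\ge\frac{\min\{u_*,u+1/4\}^2}{j^2},
\]
that is, $z^{(r+1)}\ge\eta(\min\{u_*,u+1/4\})$. Starting from $z^{(0)}=\eta(0)$, we get $z^{(r)}\ge\eta(u_*)$ for $r\ge4u_*$. By Claim~\ref{cl:tree}, a strand of $I_j$ is undecoded at time $t$ with probability at most $e^{-\pi t^2/j^2}+o(1)$.

For $t>t_0$, the unit columns alone bound this probability by $e^{-2t/J^2}$. The reverse Fatou lemma on $[0,t_0]$ now gives
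\[
\limsup_{N\to\infty}\widehat\Theta_i(\mu_{J,d,N})\le\int_0^\infty e^{-\pi t^2/j^2}dt+\frac1{4J}=\frac j2+\frac1{4J}<\Big(1+\frac1J\Big)\frac j2 .
\]
There are $J$ classes and the strands within a class are symmetric, so one large $N$ works for all $i$.
\end{proof}

\subsection{Cube-Convex Targets}

We now place several copies of this code on disjoint sets of strands. This is the block construction of~\cite{BSGY}, except that every block has its own scale.

\begin{theorem}\label{th:construction}
For every $\varepsilon>0$ there is a constant $C=C(\varepsilon)$ with the following property. For every $k$ and every cube-convex sequence $T_1,\ldots,T_k$, there is a $k\times n$ matrix with entries in $\{0,1\}$, with $n\le Ck$ and at most $C$ ones in each column, whose code $\cC$ over any finite field satisfies
\[
\E[\widehat\tau_i(\cC)]\le T_i\cdot\bigg(\Big(\frac\pi4+\varepsilon\Big)\sum_{j=1}^k\frac1{T_j}+\frac C{T_1}\bigg)\qquad\text{for all }i\in[k].
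\]
\end{theorem}
\begin{proof}
Choose $J$ with $(1+1/J)(\pi/4+11/J)\le\pi/4+\varepsilon$. Take $d$ and $N$ from Lemma~\ref{lem:basic}, and let $K=NJ^3/3\ge1$.

\emph{Step 1: choosing the scales.} Let $A(x)=|\{i:T_i\le x\}|$. Consider the piecewise linear function through the points $(T_i^3,i)$, $0\le i\le k$, continued by the constant $k$. It is nondecreasing, and it is concave because the targets are cube-convex. Let $\widetilde A(x)$ be its value at $x^3$. Decomposing it according to the drops in its slope gives
\[
\widetilde A(x)=\sum_{i=1}^km_i\min\{1,x/T_i\}^3,\qquad m_i\ge0,\qquad\sum_im_i=k .
\]
We have $A\le\widetilde A\le A+1$, and $\widetilde A(x)=(x/T_1)^3$ for $x\le T_1$. Hence
\begin{equation}\label{eq:area}
\frac32\sum_i\frac{m_i}{T_i}=\int_0^\infty\frac{\widetilde A(x)}{x^2}\,dx\le\sum_i\frac1{T_i}+\frac3{2T_1}.
\end{equation}

Let $h(\cdot)$ be the nonincreasing step function on $(0,\infty)$ that takes the values $T_k,\ldots,T_1$ on consecutive intervals of lengths $m_k,\ldots,m_1$, and equals $T_1$ beyond $k$. Let $L=\lceil k/K\rceil$ and $h_\ell=h(\ell K)$ for $\ell\in[L]$. By monotonicity,
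\begin{equation}\label{eq:cover}
A(x)\le\widetilde A(x)=\int_0^k\min\{1,x/h(y)\}^3dy\le K\sum_{\ell=1}^L\min\{1,x/h_\ell\}^3 .
\end{equation}
Monotonicity also gives $K\sum_\ell1/h_\ell\le\int_K^{(L+1)K}dy/h(y)\le\sum_im_i/T_i+2K/T_1$. Together with \eqref{eq:area}, this yields
\begin{equation}\label{eq:cost}
\frac{3K}2\sum_{\ell=1}^L\frac1{h_\ell}\le\sum_i\frac1{T_i}+\frac{3K+2}{T_1}.
\end{equation}

\emph{Step 2: creating positions.} Take the measures $\mu^{h_1},\ldots,\mu^{h_L}$ on disjoint sets of coordinates, which we call positions. Label a position of class $j$ in copy $\ell$ by $jh_\ell/J$. By Lemma~\ref{lem:basic}, the label is an upper bound on $\widehat\Theta$ for that position.

Let $\xi_\ell(x)=J\min\{1,x/h_\ell\}$. The number of positions of copy $\ell$ with label at most $x$ is
\[
N\sum_{j\le\xi_\ell}j^2\ge\frac{N\lfloor\xi_\ell\rfloor^3}3\ge\frac{N\xi_\ell^3}3-N\xi_\ell^2=K\min\{1,x/h_\ell\}^3-N\xi_\ell^2 .
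\]
By \eqref{eq:cover}, the copies together have at least $A(x)-U(x)$ such positions, where $U(x)\triangleq N\sum_\ell\xi_\ell(x)^2$.

We make up the deficit with uncoded positions. The function $U$ is continuous, nondecreasing, and bounded, and $U(0)=0$. For every integer $1\le r\le\max U$, add a position with label $x_r=\min\{x:U(x)\ge r\}$, and put mass $1/x_r$ on its unit vector. Its value of $\widehat\Theta$ is exactly $x_r$. The added mass is
\[
\int_0^\infty\frac{\lfloor U(x)\rfloor}{x^2}\,dx\le2NJ^2\sum_\ell\frac1{h_\ell}=\frac4J\cdot\frac{3K}2\sum_\ell\frac1{h_\ell}.
\]
The number of positions with label at most $x$ is now an integer that is at least $A(x)-U(x)+\lfloor U(x)\rfloor>A(x)-1$. It is therefore at least $A(x)$.

\emph{Step 3: placing the strands.} Put $\bfu_i$ in the position with the $i$-th smallest label. This label is at most $T_i$, since $A(T_i)=i$. Treat the remaining positions as known zero strands. That is, delete their coordinates and discard any zero columns that result. This can only help the peeling decoder. By Lemma~\ref{lem:basic} and \eqref{eq:cost}, the resulting measure $\mu$ satisfies $\widehat\Theta_i(\mu)\le T_i$ for all $i$, and
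\[
|\mu|\le\Big(\frac\pi4+\frac{11}J\Big)\Big(\sum_i\frac1{T_i}+\frac{3K+2}{T_1}\Big).
\]
Its support consists of $0/1$ vectors of weight at most $d+1$. Since $L\le k$, there are at most $C_1k$ of them, where $C_1$ depends only on $\varepsilon$.

\emph{Step 4: passing to a matrix.} Let $c=C_1Jk/|\mu|$, and take $\lceil c\mu(\bfv)\rceil$ copies of each column $\bfv$. Then
\[
n\le c|\mu|+C_1k=(1+1/J)c|\mu|=C_1(J+1)k .
\]
The measure that counts the columns dominates $c\mu$. By Claim~\ref{cl:poisson}, $\E[\widehat\tau_i(\cC)]\le nT_i/c\le(1+1/J)|\mu|T_i$. In particular, these expectations are finite, so the matrix has rank $k$. The theorem follows from the choice of $J$.
\end{proof}

\begin{corollary}\label{cor:targets}
For every $\varepsilon>0$ there is $T_*(\varepsilon)$ such that the following holds for all cube-convex targets with $T_1\ge T_*(\varepsilon)$. If $\sum_i1/T_i\le4/\pi-\varepsilon$, then a binary linear code meets all the targets under peeling. If $\sum_i1/T_i>4/\pi$, then no linear code meets them.
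\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:construction} with a parameter $\varepsilon'$ for which $(\pi/4+\varepsilon')(4/\pi-\varepsilon)<1$. When $T_1$ is large enough, the factor multiplying $T_i$ is at most $1$. The second statement follows from Corollary~\ref{cor:lower}.
\end{proof}

\begin{corollary}\label{cor:weights}
If $(w_i^{-1/2})$ is cube-convex, then for every $\varepsilon>0$,
\[
\frac\pi4\le\rho(\bfw)\le\frac\pi4+\varepsilon+C(\varepsilon)\frac{\sqrt{w_1}}{\sum_i\sqrt{w_i}}.
\]
\end{corollary}
\begin{proof}
Apply Theorem~\ref{th:construction} with $T_i=w_i^{-1/2}$, multiply by $w_i$, and sum over $i$. The lower bound is Corollary~\ref{cor:lower}.
\end{proof}

\section{The Weighted Coverage Depth Problem - When the Bound Is Not Attained}\label{sec:obstruction}

Construction~\ref{con:basic} relies on strands that are decoded much earlier than the typical strand. The next theorem shows that all linear codes that approach $\pi/4$ need such strands.

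\begin{theorem}\label{th:obstruction}
For each $k$, let $\bfw^{(k)}$ be a request distribution on $[k]$, let $a=a^{(k)}$ be a positive multiple of it, and let $M=\sum_i\sqrt{a_i}$. Assume that
\begin{enumerate}
\item the set $I\triangleq\{i:1/2\le a_i\le2\}$ satisfies $\liminf_{k\to\infty}|I|/M>0$, and
\item the function $\beta(A)\triangleq\limsup_{k\to\infty}\frac1M\sum_{i:\,a_i\ge A}a_i$ satisfies $\sqrt A\,\beta(A)\to0$ as $A\to\infty$.
\end{enumerate}
Then $\liminf_{k\to\infty}\rho(\bfw^{(k)})>\pi/4$.
\end{theorem}

\subsection{Preliminary Results}

Assume, toward a contradiction, that along a subsequence of values of $k$ there are linear codes, possibly over different fields, with $\sum_ia_i\E[\tau_i]=(\pi/4+o(1))M^2$. Let $\mu$ be proportional to the column distribution, with $|\mu|=\sqrt\pi M/2$. Then $\sum_ia_i\Theta_i(\mu)=(\sqrt\pi/2+o(1))M$, and Lemma~\ref{lem:identity} gives $\int_0^\infty\Delta(t)t^{-2}dt=o(M)$. After passing to a further subsequence,
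\begin{equation}\label{eq:flat}
\Delta(t)/M\to0\qquad\text{for almost every }t>0.
\end{equation}
Call $u>0$ \emph{good} if, for every rational $s>0$, the convergence in \eqref{eq:flat} holds at the solution $t>s$ of $t(t-s)=u^2$. For each $s$, the map from $t$ to $u$ is smooth and hence preserves null sets. So almost every $u$ is good.

From now on, $\lim_k$ denotes the limit along a fixed nonprincipal ultrafilter on this subsequence, so that every bounded sequence has a limit. Since $M=\sum_i\sqrt{a_i}$,
\begin{equation}\label{eq:count}
|\{i:a_i\ge x\}|\le M/\sqrt x\qquad\text{for all }x>0.
\end{equation}
By \eqref{eq:count} and the first assumption, $\kappa\triangleq\lim_k\frac1M\sum_{i\in I}a_i$ is finite and positive.

A \emph{profile} $z$ is a sequence of vectors in $[0,1)^k$, one for each $k$. Operations and inequalities on profiles are coordinatewise. Let $B_z$ be a random set that contains each $\bfe_i$ independently with probability $z_i$, independently of the reads. Define
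\[
X(s,z)\triangleq\langle S(s\mu)\rangle+\langle B_z\rangle,\qquad f_s(z)\triangleq\lim_k\frac{\E[\mu(X(s,z))]}M,\qquad f(z)\triangleq\lim_{s\downarrow0}f_s(z).
\]
The last limit exists by monotonicity in $s$. Thus $f(z)$ measures the columns that are determined by a random set of information strands together with a negligible amount of reading.

Without these extra reads, a column $\bfv$ would be determined with probability $\prod_{i:v_i\ne0}z_i$, and all the finite differences of this product are nonnegative. The first lemma says that $f$ keeps this property. For a profile $x$, write $\nabla_xf(z)=f(z+x)-f(z)$. The proof, given in Appendix~\ref{app:differences}, is in the spirit of the pinning arguments used for random matrices~\cite{CEGHR}.

\begin{lemma}\label{lem:differences}
If $z,x_1,\ldots,x_m$ and $z+x_1+\cdots+x_m$ are profiles, then $\nabla_{x_1}\cdots\nabla_{x_m}f(z)\ge0$.
\end{lemma}

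The second lemma uses the near-optimality of the codes. Let $\zeta(u)$ be the profile with $\zeta_i(u)=1-e^{-a_iu^2}$, and let
\[
\varphi(z)\triangleq z+(1-z)\ln(1-z),\qquad\varphi(1)\triangleq1 .
\]
The function $\varphi$ increases from $0$ to $1$ on $[0,1]$. Moreover, $\varphi'(\zeta_i(u))=a_iu^2$ and $\varphi''(z)=1/(1-z)$.

\begin{lemma}\label{lem:variational}
Let $u$ be good, and let $z$ be a profile that agrees with $\zeta(u)$ at all $i$ with $a_i<1/2$. Then
\[
f(z)-f(\zeta(u))\le\frac1u\lim_k\frac1M\sum_{i=1}^k\big(\varphi(z_i)-\varphi(\zeta_i(u))\big).
\]
\end{lemma}
\begin{proof}
Fix a rational $s>0$. Let $t>s$ solve $t(t-s)=u^2$, and let $\theta=s/t$. For $y\in[0,1]$, define
\[
\varphi_\theta(y)=\frac1\theta\Big(y-(1-\theta)\big(1-(1-y)^{1/(1-\theta)}\big)\Big).
\]
With $\lambda_i=-\ln(1-z_i)$, the space $X(s,z)$ is distributed as $\langle S(s\mu+Q_\lambda)\rangle$. By the derivative formula in Lemma~\ref{lem:concave},
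\begin{equation}\label{eq:R}
R(z)\triangleq F(s\mu+Q_\lambda)-\sum_iz_i=s|\mu|-\int_0^s\E[\mu(X(s',z))]\,ds' .
\end{equation}
Since $s\mu+Q_\lambda=\theta\cdot t\mu+(1-\theta)Q_{\lambda/(1-\theta)}$, concavity gives
\begin{equation}\label{eq:Rlower}
R(z)\ge\theta F(t\mu)-\theta\sum_i\varphi_\theta(z_i).
\end{equation}
For the profile $\zeta(u)$ we have $\lambda/(1-\theta)=t^2a$. We bound $F$ from above by the affine function $L_t$, which equals $F(t\mu)$ at $t\mu$ and $F(Q_{t^2a})+\Delta(t)$ at $Q_{t^2a}$. This gives
\begin{equation}\label{eq:Rupper}
R(\zeta(u))\le\theta F(t\mu)-\theta\sum_i\varphi_\theta(\zeta_i(u))+\Delta(t).
\end{equation}

Let $g_s(z)=\lim_k\frac1{sM}\int_0^s\E[\mu(X(s',z))]\,ds'$. The integrand is nondecreasing in $s'$, so $f(z)\le g_s(z)\le f_s(z)$. Subtract \eqref{eq:Rlower} from \eqref{eq:Rupper}, use \eqref{eq:R}, divide by $\theta M$, and take the limit in $k$. Since $u$ is good, we obtain
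\[
t\big(g_s(z)-g_s(\zeta(u))\big)\le\lim_k\frac1M\sum_i\big(\varphi_\theta(z_i)-\varphi_\theta(\zeta_i(u))\big).
\]
Now let $s\downarrow0$. Then $t\to u$, $\theta\to0$, and $g_s\to f$. The functions $\varphi_\theta$ are increasing and converge pointwise to the continuous function $\varphi$ on $[0,1]$, so they converge uniformly. By \eqref{eq:count}, the sum has at most $\sqrt2M$ nonzero terms, and the lemma follows.
\end{proof}

\subsection{Proof of Theorem~\ref{th:obstruction}}

We estimate in two ways how $f$ responds to the strands of $I$ at an early time $u_0$. Lemma~\ref{lem:variational} forces a response proportional to $u_0$. Lemma~\ref{lem:differences} will show that most of it must come from the very popular strands.

By the second assumption, we can fix $A\ge4$ such that
\begin{equation}\label{eq:A}
\beta(A)<\frac{\kappa}{160\sqrt A}.
\end{equation}
Choose good numbers $u_0,u_-,u_1,u_2$ with
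\[
\frac1{10\sqrt A}\le u_0\le\frac1{9\sqrt A},\qquad u_-\le\frac{u_0}8,\qquad8u_0\le u_1\le9u_0,\qquad1\le u_2\le2 .
\]
Let $p$ be a large integer and let $\delta=1/(3p)$. Partition $[k]$ into
\[
V_0=\{i:a_i<A\},\qquad V_1=\{i:A\le a_i\le\delta^{-4}\},\qquad V_2=\{i:a_i>\delta^{-4}\}.
\]
Then $I\subseteq V_0$, and $|V_2|\le\delta^2M$ by \eqref{eq:count}. Let $\one_V$ be the indicator vector of a set $V$, and define the profiles
\[
b=\zeta(u_2)\one_{V_2},\qquad\xi(u)=\zeta(u)\one_{V_0\cup V_1},\qquad x_0=\zeta(u_0)\one_{V_0},\qquad x_1=\zeta(u_0)\one_{V_1}.
\]
Finally, let
\[
D(z)\triangleq f(b+z+\delta\one_I)-f(b+z).
\]
By Lemma~\ref{lem:differences} with $m=1,2,3$, the function $D$ is nonnegative, nondecreasing, and has nondecreasing increments.

\begin{claim}\label{cl:slope}
For $u\in\{u_-,u_0,u_1\}$ and $p$ large enough, $|D(\xi(u))-\delta\kappa u|\le6\delta^2/u$.
\end{claim}
\begin{proof}
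For $i\in I$ we have $\zeta_i(u)\le2u_1^2\le1/2$, and $\zeta_i(u)\ge\delta$ when $p$ is large. Since $\varphi''\le6$ on $[0,5/6]$,
\[
\varphi(\zeta_i(u)\pm\delta)-\varphi(\zeta_i(u))\le\pm\delta a_iu^2+3\delta^2 .
\]
The profiles $b+\xi(u)\pm\delta\one_I$ differ from $\zeta(u)$ only on $I\cup V_2$. Each index of $V_2$ contributes at most $1$ to the sum in Lemma~\ref{lem:variational}. Using $|I|\le\sqrt2M$ and $|V_2|\le\delta^2M$, we get
\[
f(b+\xi(u)\pm\delta\one_I)-f(\zeta(u))\le\pm\delta\kappa u+6\delta^2/u .
\]
As $b+\xi(u)\ge\zeta(u)$, both inequalities remain true when $f(\zeta(u))$ is replaced by $f(b+\xi(u))$. The plus sign gives the upper bound on $D(\xi(u))$. The minus sign gives the lower bound, because $D(\xi(u))\ge f(b+\xi(u))-f(b+\xi(u)-\delta\one_I)$ by Lemma~\ref{lem:differences}.
\end{proof}

\begin{claim}\label{cl:cold}
It holds that $D(x_0)\le D(\xi(u_-))+\frac1{32}D(\xi(u_1))$.
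\end{claim}
\begin{proof}
For $i\in V_0$ we have $a_iu_1^2\le1$, and hence $32\zeta_i(u_0)\le32a_iu_0^2\le a_iu_1^2/2\le\zeta_i(u_1)$. Thus $32x_0\le\xi(u_1)$. By the three properties of $D$,
\[
D(x_0)-D(0)\le\tfrac1{32}\big(D(32x_0)-D(0)\big)\le\tfrac1{32}D(\xi(u_1)),
\]
and $D(0)\le D(\xi(u_-))$.
\end{proof}

\begin{claim}\label{cl:hot}
It holds that $D(x_0+x_1)-D(x_0)\le9\delta\beta(A)$.
\end{claim}
\begin{proof}
Let $H=\nabla_{x_1}f$ and $y=b+x_0+\frac13\one_I$. For $i\in I$ we have $\zeta_i(u_0)+1/3\le2u_0^2+1/3<1-e^{-1/2}\le\zeta_i(u_2)$. It follows that $y+x_1\le\zeta(u_2)$. By Lemma~\ref{lem:differences}, $H$ is nonnegative and has nondecreasing increments. Since $p\delta=1/3$,
\[
D(x_0+x_1)-D(x_0)=H(b+x_0+\delta\one_I)-H(b+x_0)\le\frac1pH(y)=3\delta H(y).
\]

It remains to show that $H(y)\le3\beta(A)$. Fix an integer $q\ge2\exp(4\delta^{-4})$. Then $1/q\le(1-\zeta_i(u_2))/2$ for all $i\in V_1$. Hence $\zeta(u_2)+x_1/q$ is a profile, and for these $i$ we have $\varphi'\le a_iu_2^2+\ln2$ on $[\zeta_i(u_2),\zeta_i(u_2)+1/q]$.

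Move from $y$ to $y+x_1$ in $q$ equal steps. Every step starts at a profile that is at most $\zeta(u_2)$. Applying Lemma~\ref{lem:differences} and then Lemma~\ref{lem:variational} gives
\[
H(y)\le q\big(f(\zeta(u_2)+x_1/q)-f(\zeta(u_2))\big)\le\frac1{u_2}\lim_k\frac1M\sum_{i\in V_1}\big(a_iu_2^2+\ln2\big)\le3\beta(A),
\]
where the last step uses $1\le u_2\le2$ and $a_i\ge A\ge4$.
\end{proof}

Since $\xi(u_0)=x_0+x_1$, the three claims give
\[
\delta\kappa u_0\le9\delta\beta(A)+\delta\kappa u_-+\tfrac1{32}\delta\kappa u_1+O(\delta^2)\le9\delta\beta(A)+\tfrac{13}{32}\delta\kappa u_0+O(\delta^2),
\]
where the implied constant depends only on $u_-,u_0,u_1$. Dividing by $\delta$ and letting $p\to\infty$ yields
\[
\beta(A)\ge\frac{19}{288}\kappa u_0\ge\frac{\kappa}{160\sqrt A}.
\]
This contradicts \eqref{eq:A} and proves the theorem.\qed

\section{Zipf Requests}\label{sec:zipf}

For Zipf's law, the sufficient condition of Section~\ref{sec:construction} and the obstruction of Section~\ref{sec:obstruction} together cover every exponent.

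\begin{theorem}\label{th:zipf}
Fix $\alpha\ge0$, and let $w_i^{(k)}=i^{-\alpha}/\sum_{j=1}^kj^{-\alpha}$.
\begin{enumerate}
\item If $2/3\le\alpha\le2$, then $\lim_{k\to\infty}\rho(\bfw^{(k)})=\pi/4$. Moreover, for every $\varepsilon>0$ and all large $k$, a factor of at most $\pi/4+\varepsilon$ is achieved under peeling by a binary code of length $O_\varepsilon(k)$ and column weight $O_\varepsilon(1)$.
\item If $\alpha<2/3$ or $\alpha>2$, then $\liminf_{k\to\infty}\rho(\bfw^{(k)})>\pi/4$.
\end{enumerate}
\end{theorem}
\begin{proof}
If $\alpha\ge2/3$, then $x^{3\alpha/2}$ is convex and vanishes at $0$, so $(w_i^{-1/2})$ is cube-convex. If $\alpha\le2$, then $\sum_i\sqrt{w_i/w_1}=\sum_{i\le k}i^{-\alpha/2}\to\infty$. The first part now follows from Corollary~\ref{cor:weights}, whose codes are those of Theorem~\ref{th:construction}.

For the second part, we check the assumptions of Theorem~\ref{th:obstruction}. If $\alpha<2/3$, take $a_i=(k/i)^\alpha$. Then $k\le M\le3k/2$, and $I$ contains every $i\ge k/2$. For $\alpha=0$ we have $\beta(A)=0$ when $A>1$. For $0<\alpha<2/3$,
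\[
\beta(A)\le\int_0^{A^{-1/\alpha}}x^{-\alpha}dx=\frac{A^{1-1/\alpha}}{1-\alpha}=o(A^{-1/2}).
\]
If $\alpha>2$, take $a_i=i^{-\alpha}$. Then $M$ is bounded, $1\in I$, and $\beta(A)=0$ when $A>1$.
\end{proof}

\begin{example}
Evaluating $(\sum_i\sqrt{w_i})^2$ turns the first part of Theorem~\ref{th:zipf} into explicit read counts. As $k\to\infty$, the infimum of $T^{\cC}_{\bfw}$ over linear codes is asymptotic to
\[
\frac{\pi(1-\alpha)}{(2-\alpha)^2}\,k\quad\Big(\frac23\le\alpha<1\Big),\qquad\frac{\pi k}{\ln k}\quad(\alpha=1),\qquad\frac{3(\ln k)^2}{2\pi}\quad(\alpha=2).
\]
For $\alpha=1$, optimal replication needs $(4+o(1))k/\ln k$ reads.
\end{example}

\begin{remark}
For $\alpha<2/3$ the excess over $\pi/4$ is small. Fix $\delta>0$ and take $T_i=w_i^{-1/2}$. Replicate the first $\lfloor\delta k\rfloor$ strands, with mass $1/T_i$ on $\bfe_i$. Split the other strands into finitely many groups of size proportional to $k$, within which the targets differ by a factor of at most $1+\delta$. Encode each group by an LT code from~\cite{HBY}, scaled to meet the smallest target in the group. Letting $k\to\infty$ and then $\delta\to0$ shows that $\limsup_k\rho(\bfw^{(k)})$ is at most the constant of~\cite{HBY}, which was evaluated there numerically as about $0.7869$.
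\end{remark}

\section{Conclusion}

We studied random access in DNA storage with unequal request probabilities, for linear codes on the noiseless uniform channel. For Zipf exponents between $2/3$ and $2$, the asymptotically optimal cost is $\pi/4$ times the cost of square-root replication, and sparse binary codes with peeling approach it. For every other exponent this factor cannot be reached. The following questions remain open.
\begin{enumerate}
\item What is the optimal factor for $\alpha<2/3$ and for $\alpha>2$? The case $\alpha=0$ is the average-case problem of~\cite{BSGY} for linear codes. Our proof gives no explicit gap above $\pi/4$.
\item Which request distributions approach $\pi/4$? Corollary~\ref{cor:weights} and Theorem~\ref{th:obstruction} settle Zipf's law, but they do not cover all distributions.
\item Can nonlinear codes, or codes that treat parts of a strand differently, go below $\pi/4$? Lemma~\ref{lem:concave} uses the fact that a read supplies a single linear equation.
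\item How large can the rate be for a factor of $\pi/4+\varepsilon$? We made no attempt to optimize $C(\varepsilon)$.
\end{enumerate}

\appendices

\section{}\label{app:tree}
\subsection*{Proof of Claim~\ref{cl:tree}}

Consider the following random tree. A node of class $j$ has independent Poisson numbers of columns of these kinds:
\begin{itemize}
\item columns with no children, with mean $2t/j^2$;
\item for each $\ell\in[J]$, columns with one child of class $\ell$, with mean $t/j^2$;
\item for each $m\in[d]$, columns with $m$ children of class $j$, with mean $tb_{j,m}/j^2$.
\end{itemize}
The children are the roots of independent trees of the same kind. No node is $0$-solved, and a node is $(r+1)$-solved if it has a column all of whose children are $r$-solved. By Poisson thinning and induction, a root of class $j$ is $r$-solved with probability $z_j^{(r)}$.

Now explore $S(t\mu_{J,d,N})$ from the given strand, breadth first, to depth $r$. When a strand is processed, expose the sampled columns that involve it and involve no strand processed earlier. Their multiplicities are independent of everything exposed so far.

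For fixed $J$ and $d$, the columns that involve two given strands have total mass $O(1/N)$. Suppose that at most $n_0$ strands have been met. With probability $1-O(n_0/N)$, no newly exposed column involves a previously met strand other than the one being processed. The expected number of new columns of each kind that avoid those strands differs from the corresponding mean in the tree by $O(n_0/N)$. Also, two new columns share a further strand with probability $O(1/N)$.

The exploration can therefore be coupled with the tree so that they agree to depth $r$, except with probability $O(n_0^2/N)$ plus the probability that this part of the tree has more than $n_0$ nodes. The error tends to $0$ when we let $N\to\infty$ and then $n_0\to\infty$. If the two agree and the root is $r$-solved, then peeling decodes the given strand.\qed

\section{}\label{app:differences}
\subsection*{Proof of Lemma~\ref{lem:differences}}

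Independently for each $i\in[k]$, give $\bfe_i$ the label $0$ with probability $z_i$, the label $j\in[m]$ with probability $(x_j)_i$, and no label otherwise. For $P\subseteq[m]$, let $B_P$ be the set of unit vectors with label in $P\cup\{0\}$. Then $B_P$ is distributed as $B_{z_P}$, where $z_P=z+\sum_{j\in P}x_j$, and the map $P\mapsto B_P$ preserves unions and intersections. Let $W=\langle S(s\mu)\rangle$ and $X_P=W+\langle B_P\rangle$. Then
\[
\nabla_{x_1}\cdots\nabla_{x_m}f_s(z)=\lim_k\frac1M\,\E\bigg[\sum_{\bfv}\mu(\bfv)\sum_{P\subseteq[m]}(-1)^{m-|P|}\,\one\{\bfv\in X_P\}\bigg].
\]

For each $\bfv$, the family $\{P:\bfv\in X_P\}$ is closed under taking supersets. If it is also closed under intersections, then it is empty or consists of all the supersets of one set, and the inner sum is $0$ or $1$. Otherwise the inner sum is at least $-2^m$, and $\bfv\in(X_P\cap X_{P'})\setminus X_{P\cap P'}$ for some $P,P'$. It is thus enough to fix $P$ and $P'$, let $Y=X_P\cap X_{P'}$ and $Z=X_{P\cap P'}\subseteq Y$, and prove that
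\begin{equation}\label{eq:goal}
\lim_{s\downarrow0}\ \lim_k\frac{\E[\mu(Y\setminus Z)]}M=0 .
\end{equation}

Write $\dim X_P=|B_P|+d_P$, where $d_P$ is the dimension of $W$ modulo $\langle B_P\rangle$. Then $0\le d_P\le\dim W$, and $d_P$ is nonincreasing in $P$. Since $X_P+X_{P'}=X_{P\cup P'}$,
\[
\dim Y-\dim Z=d_P+d_{P'}-d_{P\cup P'}-d_{P\cap P'}\le\dim W .
\]
Furthermore, $\E[\dim W]\le s|\mu|$.

Fix $s'>0$. Continue reading, with each $\bfv$ arriving independently at rate $\mu(\bfv)$, and let $Z_t$ be the span of $Z$ and the new reads up to time $t$. Whenever a new read lies in $Y\setminus Z_t$, the dimension of $Y\cap Z_t$ increases. This can happen at most $\dim Y-\dim Z$ times. Since $Y\setminus Z_t$ shrinks as $t$ grows,
\[
s'\,\E[\mu(Y\setminus Z_{s'})]\le\int_0^{s'}\E[\mu(Y\setminus Z_t)]\,dt\le s|\mu| .
\]
We also have $\mu(Y\setminus Z)\le\mu(Y\setminus Z_{s'})+\mu(Z_{s'})-\mu(Z)$, and $Z_{s'}$ is distributed as $X(s+s',z_{P\cap P'})$. Since $|\mu|\le M$,
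\[
\lim_k\frac{\E[\mu(Y\setminus Z)]}M\le\frac s{s'}+f_{s+s'}(z_{P\cap P'})-f_s(z_{P\cap P'}).
\]
Take $s'=\sqrt s$ and let $s\downarrow0$. The first term tends to $0$, and the other two both tend to $f(z_{P\cap P'})$ and cancel. This proves \eqref{eq:goal}.\qed

\end{document}
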